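\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ET}{\bar E_{\mathcal T}}
\newcommand{\Eo}{\bar E_{\odot}}
\newcommand{\zT}{\tilde z_{\mathcal T}}
\allowdisplaybreaks

\title{A Short Proof of Semi-global Boundedness for Simultaneous Topology Estimation and Synchronization with Time-varying Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the result of Wang, Restrepo and Dimarogonas that their adaptive controller keeps the weight estimation and synchronization errors of a time-varying network ultimately bounded. The agents are Lipschitz, the weights are bounded, and the tracking gain is chosen large for the ball of initial states. The mean of the auxiliary network, which the design leaves free, may be any bounded smooth signal, and need not be bounded for identical agents. Stability holds up to a residual proportional to the weight bound, since the origin is generally not an equilibrium. The proof consists of two quadratic differential inequalities. It uses no persistency of excitation, no connectivity and no bound on the derivatives of the weights.
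\end{abstract}

\section{Introduction}

The couplings of a dynamical network are often unknown, and they may drift while the network operates. A controller that has to synchronize such a network can estimate them online. The first thing to establish about the resulting loop is that its errors stay bounded.

Methods for recovering a topology from the dynamics are surveyed in \cite{timme}. For constant weights, Restrepo, Wang and Dimarogonas \cite{rwd} combine identification with synchronization by making the network track an auxiliary system. Wang, Restrepo and Dimarogonas \cite{wrd} treat time-varying weights by adding a leakage term, the $\sigma$-modification of \cite{ik}, to the updating law. Their main result \cite[Proposition~2]{wrd} asserts uniform semi-global stability, and ultimate boundedness of the weight estimation errors and of the edge states.

The proof in \cite{wrd}, the only one we know, starts with an energy estimate in edge coordinates. It then passes uniform $\delta$-persistency of excitation \cite{plt} through a filter, builds a strict Lyapunov function with a cross term and an integral term for an unperturbed system, and ends with a perturbation analysis. Recent work on constant signed weights \cite{swfd,rsfda} uses the same construction. One cannot shorten the proof by keeping only its opening estimate. That estimate rests on an inequality which holds only for affine agents with a common slope, and its conclusion can fail for other agents (Example~\ref{ex:edge}).

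This paper proves the result for the same controller and all Lipschitz agents. The idea is to measure the \emph{node} tracking error $\tilde x$ together with the weight \emph{estimate} $\hat w$, in place of the edge error and the estimation error. The Lipschitz assumption then applies directly, and the weights are never differentiated. While the auxiliary state is bounded, the tracking gain and the leakage dominate all other terms in the derivative of $\|\tilde x\|^2+\|\hat w\|^2$. While this sum is bounded, so is the auxiliary state.

Three points left open in the statement in \cite{wrd} have to be made precise. The tracking gain is large for the given ball of initial states. The mean of the auxiliary network is chosen subject to a condition that a constant always meets. Stability holds up to a residual, unless the origin is an equilibrium. We also give a gain independent of the initial state when the excitation is bounded, and show that no choice of excitation improves our weight error radius in the worst case over signed weights, beyond a factor arbitrarily close to one.

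The tools are classical. Centering a Lyapunov function at a constant instead of the moving parameter is the congelation of variables of Chen and Astolfi \cite{ca}; our constant is zero. Domination by a large gain on a compact set is standard in semi-global stabilization \cite{tp}. Node errors are used in \cite{swfd,rsfda}, with a different updating law and with the internal dynamics cancelled or absent. Our contribution is to show that these tools suffice for the scheme of \cite{wrd}.

Section~\ref{sec:prelim} sets up the model and Section~\ref{sec:design} recalls the controller. Section~\ref{sec:main} contains the proof, followed by the two complements. Section~\ref{sec:ex} gives examples, and Section~\ref{sec:conc} closes with a summary.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notations}

We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, $\B(r)$ for the closed ball of radius $r$ about the origin, $\one$ for the vector of ones, and $e_i$ for the standard basis vectors.

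The complete directed graph on $N\ge2$ nodes has $\bar M=N(N-1)$ edges. For the edge from $j$ to $i$, the incidence matrix $\bar E$ has the column $e_j-e_i$, and the in-incidence matrix $\Eo$ has the column $-e_i$. The columns of $\bar E$ that belong to a fixed spanning tree form $\ET$. Put $\nu:=\sqrt{2N}$. Since $\bar E\bar E^\top=\nu^2(I-\one\one^\top/N)$ and $\Eo\Eo^\top=(N-1)I$,
\begin{equation}\label{eq:norms}
\|\bar E\|,\ \|\ET\|,\ \|\Eo\|\le\nu .
\end{equation}

For constants $\lambda>0$ and $r\ge0$ we use the implication
\begin{equation}\label{eq:comp}
\begin{aligned}
&\tfrac{d}{dt}\|y\|^2\le-\lambda(\|y\|^2-r^2)\ \text{ a.e.\ on }[t_1,t]\\
&\quad\Longrightarrow\ \|y(t)\|\le e^{-\lambda(t-t_1)/2}\|y(t_1)\|+r .
\end{aligned}
\end{equation}
It holds for absolutely continuous $y$ because $e^{\lambda t}(\|y\|^2-r^2)$ is non-increasing.

\subsection{Model and problem formulation}

The agents have states $x_i\in\R$ and obey
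\[
\dot x_i=f_i(x_i)-c\sum_{j\ne i}w_{ij}(t)(x_i-x_j)+u_i ,
\]
with $c>0$. The unknown weight $w_{ij}$ belongs to the edge from $j$ to $i$, and is zero when that edge is absent. Collect the weights in $\bar w\in\R^{\bar M}$, and let $\bar W:=\operatorname{diag}\{\bar w\}$ and $F(x):=[f_1(x_1)\ \cdots\ f_N(x_N)]^\top$. Then
\begin{equation}\label{eq:plant}
\dot x=F(x)-c\Eo\bar W(t)\bar E^\top x+u .
\end{equation}

\begin{assumption}\label{as:f}
Each $f_i$ is globally Lipschitz, with constant at most $L_f$.
\end{assumption}

\begin{assumption}\label{as:w}
The function $\bar w$ is piecewise continuous, and $\|\bar w(t)\|\le\omega$ for all $t\ge0$.
\end{assumption}

\begin{remark}
The bound $|\bar w_k|\le w_d$ of \cite{wrd} gives $\omega=\sqrt{\bar M}\,w_d$. That paper also assumes a connected graph and a bounded $\dot{\bar w}$. Here the weights may switch and may have either sign.
\end{remark}

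The goal is to bound the edge states $z:=\bar E^\top x$, which vanish exactly at synchronization, and the error $\tilde w:=\bar w-\hat w$ of an estimate $\hat w$.

\section{Control design and closed-loop system}\label{sec:design}

\subsection{Updating law and auxiliary system}

Let $\hat x$ be the state of an auxiliary network. Define $\tilde x:=x-\hat x$, $\zT:=\ET^\top\tilde x$, $\hat z:=\bar E^\top\hat x$ and $\hat Z:=\operatorname{diag}\{\hat z\}$. The controller of \cite[(11), (22), (23)]{wrd} is
\begin{align}
u&=-c_1\tilde x+\dot{\hat x}+c\Eo\hat Z\hat w-F(\hat x),\label{eq:u}\\
\dot{\hat w}&=-c\hat Z\Eo^\top\ET\zT-\sigma_1\hat w,\label{eq:w}\\
\dot{\hat z}&=\bar E^\top F(\hat x)-c_2\hat z+\psi(t,\zT),\label{eq:z}
\end{align}
with $c_1,\sigma_1>0$ and $a:=c_2-L_f>0$. The excitation $\psi$ is piecewise continuous in $t$ and locally Lipschitz in $\zT$. The definition of $\hat z$ makes its values lie in the range of $\bar E^\top$ (but see Remark~\ref{rem:impl}). Of the further conditions placed on $\psi$ in \cite{wrd}, we keep only
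\begin{equation}\label{eq:psi}
\|\psi(t,\zT)\|\le\kappa(\|\zT\|),
\end{equation}
where $\kappa$ is continuous and non-decreasing.

Equation \eqref{eq:z} does not determine the mean $s$ of the entries of $\hat x$:
\begin{equation}\label{eq:lift}
\hat x=s(t)\one+\nu^{-2}\bar E\hat z .
\end{equation}
The designer may take any $C^1$ function $s$ for which there is a constant $h$ with
\begin{equation}\label{eq:h}
\|\bar E^\top F(s(t)\one)\|\le h\qquad\forall t\ge0 .
\end{equation}
This does not restrict the plant. Every bounded $s$ qualifies, for instance $s=0$. For identical agents every $s$ qualifies, with $h=0$. Example~\ref{ex:mean} shows that some condition on $s$ is needed.

\subsection{Error dynamics}

Substituting \eqref{eq:u} into \eqref{eq:plant} gives
\begin{equation}\label{eq:x}
\dot{\tilde x}=F(x)-F(\hat x)-c_1\tilde x-c\Eo\bar W\bar E^\top\tilde x-c\Eo\hat Z\tilde w .
\end{equation}
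The closed-loop system consists of \eqref{eq:w}, \eqref{eq:z} and \eqref{eq:x}. Let $\xi:=(\tilde x,\tilde w)$. The error vector $(\zT,\tilde w)$ of \cite{wrd} has norm at most $\nu\|\xi\|$. It omits the mean of $\tilde x$, which we retain because it acts on $\zT$ through $F$.

By \eqref{eq:w}, either error vector can remain at zero only if $\dot{\bar w}=-\sigma_1\bar w$. For all other weights the origin is not an equilibrium, so its stability can only mean a bound with a residual term.

\section{Simultaneous estimation and synchronization}\label{sec:main}

\subsection{Semi-global stability and ultimate bounds}

Define
\[
\ell:=L_f+c\nu^2\omega,\quad b:=c\nu(1+\nu^2),\quad g(r):=\frac{h+\kappa(r)}{a}.
\]

\begin{proposition}\label{prop:main}
Let Assumptions~\ref{as:f} and~\ref{as:w} hold, and apply the controller \eqref{eq:u}--\eqref{eq:h}. Given $\Delta>0$ and $\varepsilon\in(0,1]$, set $K:=2\Delta+g(\nu(\Delta+2\omega))$ and take
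\begin{equation}\label{eq:gain}
c_1\ge\ell+\frac{\sigma_1}{2}+\gamma,\qquad \gamma:=\frac{b^2K^2}{\sigma_1\varepsilon^2}.
\end{equation}
Then every solution with $\|\xi(t_0)\|\le\Delta$ and $\|\hat z(t_0)\|\le\Delta$ exists for all $t\ge t_0$, satisfies $\|\hat z\|\le K$, and has the following properties.
\begin{enumerate}
\item[(i)] For all $t\ge t_0$,
\[
\|\xi(t)\|\le e^{-\sigma_1(t-t_0)/2}\|\xi(t_0)\|+3\omega .
\]
If the origin is an equilibrium, the term $3\omega$ can be dropped.
\item[(ii)] $\tilde w$ converges to $\Omega_{\tilde w}:=\B((1+\varepsilon)\omega)$.
\item[(iii)] $z$ converges to $\Omega_z:=\B(\nu\varepsilon\omega+g(\nu\varepsilon\omega))$.
\end{enumerate}
The convergence is uniform in $t_0\ge0$ and in these initial states.
\end{proposition}

\begin{proof}
Let $\eta:=(\tilde x,\hat w)$. The norms of $\eta$ and $\xi$ differ by at most $\omega$.

\emph{Step 1: the auxiliary state.} By \eqref{eq:norms}, \eqref{eq:lift} and \eqref{eq:h},
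\[
\|\bar E^\top F(\hat x)\|\le h+\nu L_f\|\hat x-s\one\|\le h+L_f\|\hat z\| .
\]
Hence, whenever $\|\zT\|\le r$, \eqref{eq:z} and \eqref{eq:psi} give
\begin{equation}\label{eq:A}
\begin{aligned}
\tfrac{d}{dt}\|\hat z\|^2&\le-2a\|\hat z\|^2+2a\,g(r)\|\hat z\|\\
&\le-a\bigl(\|\hat z\|^2-g(r)^2\bigr).
\end{aligned}
\end{equation}

\emph{Step 2: the tracking error and the estimate.} Write $p:=\|\tilde x\|$ and $q:=\|\hat w\|$, so that $\|\tilde w\|\le q+\omega$. Whenever $\|\hat z\|\le K$, \eqref{eq:x} and \eqref{eq:w} give
\begin{align*}
\tilde x^\top\dot{\tilde x}&\le-(c_1-\ell)p^2+c\nu Kp(q+\omega),\\
\hat w^\top\dot{\hat w}&\le-\sigma_1q^2+c\nu^3Kpq .
\end{align*}
The two terms containing $K$ sum to at most $bKp(q+\omega)$. By Young's inequality and $\varepsilon\le1$,
\[
2bKpq\le\gamma p^2+\sigma_1q^2,\qquad 2bKp\omega\le\gamma p^2+\sigma_1\varepsilon^2\omega^2 .
\]
Therefore, by \eqref{eq:gain},
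\begin{equation}\label{eq:B}
\begin{aligned}
\tfrac{d}{dt}\|\eta\|^2&\le-2(c_1-\ell-\gamma)p^2-\sigma_1q^2+\sigma_1\varepsilon^2\omega^2\\
&\le-\sigma_1\bigl(\|\eta\|^2-\varepsilon^2\omega^2\bigr).
\end{aligned}
\end{equation}

\emph{Step 3: closing the loop.} Let $[t_0,t^*)$ be the largest interval on which the solution exists and $\|\hat z\|<K$. On it, \eqref{eq:B} and \eqref{eq:comp} yield
\begin{equation}\label{eq:eta}
\|\eta(t)\|\le e^{-\sigma_1(t-t_0)/2}\bigl(\|\xi(t_0)\|+\omega\bigr)+\varepsilon\omega .
\end{equation}
Thus $\|\zT\|\le\nu(\Delta+2\omega)$, and \eqref{eq:A} and \eqref{eq:comp} yield $\|\hat z\|\le K-\Delta$. The state is bounded and $\|\hat z\|$ stays away from $K$, so $t^*=\infty$.

\emph{Step 4: the three claims.} The bound in (i) and claim (ii) follow from \eqref{eq:eta} and $\|\xi\|\le\|\eta\|+\omega$. If the origin is an equilibrium, then $\dot{\bar w}=-\sigma_1\bar w$, so $-\tilde w$ also solves \eqref{eq:w}. Step~2 with $q:=\|\tilde w\|$, and with $q$ in place of $q+\omega$, then gives $\frac{d}{dt}\|\xi\|^2\le-\sigma_1\|\xi\|^2$.

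For (iii), fix $r>\nu\varepsilon\omega$. By \eqref{eq:eta} there is a $T$, common to all the solutions considered, with $\nu\|\tilde x(t)\|\le r$ for $t\ge t_0+T$. Since $z=\bar E^\top\tilde x+\hat z$, \eqref{eq:A} and \eqref{eq:comp} give, for such $t$,
\[
\|z(t)\|\le r+g(r)+Ke^{-a(t-t_0-T)/2}.
\]
Let $r\downarrow\nu\varepsilon\omega$ and use the continuity of $g$.
\end{proof}

\begin{remark}
Items (i)--(iii) are the three assertions of \cite[Proposition~2]{wrd}, for which $\varepsilon=1$ is enough. ``Semi-global'' has its usual meaning that a design parameter is tuned to the ball of initial states \cite{cl}. The proof in \cite{wrd} also ends by taking $c_1$ large, in an inequality whose constants depend on $\Delta$. We have not optimized the threshold \eqref{eq:gain}. For identical agents and $\kappa(0)=0$, the radius of $\Omega_z$ tends to zero with $\varepsilon$.
\end{remark}

\begin{remark}\label{rem:impl}
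The proof covers two other ways of implementing \eqref{eq:z}. First, one may allow any $\R^{\bar M}$-valued $\psi$ and define $\hat x$ by \eqref{eq:lift}. Then $\hat Z\tilde w$ in \eqref{eq:x} becomes $\bar W\bar E^\top\hat x-\hat Z\hat w$, whose norm is still at most $K(q+\omega)$. So \eqref{eq:eta}, the bound in (i) with its residual, (ii) and (iii) are unchanged. Second, one may generate the mean by $\dot{\hat x}=F(\hat x)-c_2\hat x+\nu^{-2}\bar E\psi$. Then \eqref{eq:A} holds for $\nu\hat x$ with $h:=\nu\|F(0)\|$. As $\|\hat z\|\le\|\nu\hat x\|$, the proof applies when $\|\nu\hat x(t_0)\|\le\Delta$.
\end{remark}

\subsection{Gains independent of the initial state}

The excitation simulated in \cite{wrd} is bounded. For such signals one gain serves all initial states.

\begin{corollary}\label{cor:global}
In the setting of Proposition~\ref{prop:main}, suppose that $\kappa$ is bounded, and let \eqref{eq:gain} hold with $K:=1+\sup g$. Then every solution exists for all $t\ge t_0$ and satisfies (ii) and (iii).
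\end{corollary}

\begin{proof}
By \eqref{eq:A}, $\|\hat z(t)\|\le e^{-a(t-t_0)/2}\|\hat z(t_0)\|+K-1$. The right-hand sides of \eqref{eq:w} and \eqref{eq:x} therefore grow at most linearly in $\eta$, so the solution exists for all $t\ge t_0$. After a finite time $\|\hat z\|\le K$. From then on \eqref{eq:B} holds, and Step~4 applies.
\end{proof}

\begin{remark}\label{rem:classical}
For comparison, we recall the opening estimate of \cite{wrd}, which is the standard leakage argument \cite{ik}. Suppose that $\|\dot{\bar w}\|\le\omega'$ and that, for some $c_1'>0$,
\begin{multline}\label{eq:diss}
\zT^\top\ET^\top\bigl(F(x)-F(\hat x)-c_1\tilde x-c\Eo\bar W\bar E^\top\tilde x\bigr)\\
\le-c_1'\|\zT\|^2 .
\end{multline}
Let $\zeta:=(\zT,\tilde w)$, $\lambda:=\min\{c_1',\sigma_1\}$ and $r:=(\omega'+\sigma_1\omega)/\lambda$. The terms containing $\hat Z$ cancel in the derivative of $\|\zeta\|^2$, leaving
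\[
\tfrac{d}{dt}\|\zeta\|^2\le-2\lambda\|\zeta\|^2+2\lambda r\|\zeta\|\le-\lambda(\|\zeta\|^2-r^2).
\]
Together with \eqref{eq:A}, this gives global ultimate bounds for any $\kappa$, without \eqref{eq:gain}. However, \eqref{eq:diss} does not follow from Assumption~\ref{as:f}; see Example~\ref{ex:edge}.
\end{remark}

\subsection{Size of the weight estimation error}

The final radius for $\tilde w$ in \cite{wrd} involves unspecified constants that come from the excitation. One may ask whether a smaller radius was lost by ignoring the excitation. The next result bounds from below every radius that is valid under Assumption~\ref{as:w}.

\begin{proposition}\label{prop:lower}
For each $\omega>0$ there is a connected graph with constant signed weights and $\|\bar w\|=\omega$ such that, for all $c_1$, $c_2$, $\sigma_1>0$, $\psi$ and $s$, every solution on $[t_0,\infty)$ with $\hat z=\bar E^\top\hat x$ satisfies $\liminf_{t\to\infty}\|\tilde w(t)\|\ge\omega$. With nonnegative weights, the same holds with the lower bound $\omega\sqrt{1-1/N}$.
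\end{proposition}

\begin{proof}
Let $\alpha:=e_1-\one/N$, and let $v\in\R^{\bar M}$ have the entry $\alpha_j$ on every edge leaving $j$. Since $\sum_j\alpha_j=0$,
\[
[\Eo\hat Zv]_i=\sum_j\alpha_j(\hat x_i-\hat x_j)=-\alpha^\top\hat x
\]
does not depend on $i$. Thus $\ET^\top\Eo\hat Zv=0$, and \eqref{eq:w} gives $v^\top\dot{\hat w}=-\sigma_1v^\top\hat w$. For constant weights it follows that $\liminf\|\tilde w\|\ge v^\top\bar w/\|v\|$.

For the first claim take $\bar w=\omega v/\|v\|$. For the second take the star with $w_{i1}=\omega/\sqrt{N-1}$ for $i\ne1$. Then $v^\top\bar w=\omega\sqrt{N-1}\,(1-1/N)$ and $\|v\|^2=(N-1)(1-1/N)$.
\end{proof}

\begin{remark}
The zero estimate already has error at most $\omega$, and \eqref{eq:eta} shows that a very large $c_1$ drives $\hat w$ close to zero. The guarantee, here as in \cite{wrd}, is therefore one of boundedness and not of accuracy. Proposition~\ref{prop:lower} concerns the worst case, and does not rule out good estimates of particular weights at moderate gains.
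\end{remark}

\section{Examples}\label{sec:ex}

\begin{example}[The edge estimate]\label{ex:edge}
In \cite{wrd}, \eqref{eq:diss} is derived from the inequality \cite[(18)]{wrd}, which bounds each entry of $\ET^\top(F(x)-F(\hat x))$ in modulus by $L_f$ times the corresponding entry of $\zT$. Take $x=\hat x+r\one$, so that $\zT=0$. The inequality then forces
\[
f_i(\hat x_i+r)-f_i(\hat x_i)=f_j(\hat x_j+r)-f_j(\hat x_j)
\]
for all $i,j,\hat x$ and $r$. Hence the $f_i$ are affine with a common slope.

For other agents the resulting bound can be false. Let $N=2$, $f_1(y)=2y$, $f_2(y)=y$, $c=c_1=w_{12}=w_{21}=1$, $\psi=0$ and $\hat x=0$. The edge Laplacian equals $2$, so the constant in \cite[(20)]{wrd} is $c_1'=c_1+2c-L_f=1$. The opening estimate there makes no use of excitation, and would imply that $\zT$ is bounded. But the closed loop is $\dot x_1=x_2$, $\dot x_2=x_1-x_2$. It has the solution $x=e^{\mu t}[1\ \ \mu]^\top$ with $\mu=(\sqrt5-1)/2$, along which $x_1-x_2\to\infty$.
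\end{example}

\begin{example}[The mean of the auxiliary network]\label{ex:mean}
Let $N=2$, $f_1(y)=y$, $f_2=0$ and $s(t)=t$, which violates \eqref{eq:h}. By \eqref{eq:z}, the entry $\hat z_1=\hat x_1-\hat x_2$ obeys
\[
\dot{\hat z}_1=t-(c_2-\tfrac12)\hat z_1+\psi_1 .
\]
If $\zT$ is bounded, then so is $\psi$, and $\hat z_1\to\infty$. Thus $\zT$ and $z$ cannot both be bounded, whatever the gains and the excitation.
\end{example}

\section{Conclusions}\label{sec:conc}

For Lipschitz agents, bounded weights and an auxiliary mean satisfying \eqref{eq:h}, the semi-global bounds for the scheme of \cite{wrd} follow from the two inequalities \eqref{eq:A} and \eqref{eq:B}. Leakage and a large tracking gain are the only mechanisms used. The gain can be chosen independently of the initial state when the excitation is bounded, or under the hypotheses of Remark~\ref{rem:classical}. We have not determined whether such a global strengthening holds for general agents with unbounded $\kappa$.

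\begin{thebibliography}{10}

\bibitem{timme}
M.~Timme and J.~Casadiego, ``Revealing networks from dynamics: an introduction,'' \emph{J. Phys. A}, vol.~47, 343001, 2014.

\bibitem{rwd}
E.~Restrepo, N.~Wang, and D.~V. Dimarogonas, ``Simultaneous topology identification and synchronization of directed dynamical networks,'' \emph{IEEE Trans. Control Netw. Syst.}, vol.~11, no.~3, pp.~1491--1501, 2024.

\bibitem{wrd}
N.~Wang, E.~Restrepo, and D.~V. Dimarogonas, ``Simultaneous topology estimation and synchronization of dynamical networks with time-varying topology,'' arXiv:2409.08404, 2024.

\bibitem{ik}
P.~A. Ioannou and P.~V. Kokotovi\'c, ``Instability analysis and improvement of robustness of adaptive control,'' \emph{Automatica}, vol.~20, no.~5, pp.~583--594, 1984.

\bibitem{plt}
E.~Panteley, A.~Lor\'ia, and A.~Teel, ``Relaxed persistency of excitation for uniform asymptotic stability,'' \emph{IEEE Trans. Autom. Control}, vol.~46, no.~12, pp.~1874--1886, 2001.

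\bibitem{swfd}
P.~\c{S}ekercio\u{g}lu, N.~Wang, A.~Fontan, and D.~V. Dimarogonas, ``Topology identification of dynamical signed graphs,'' arXiv:2604.09079, 2026.

\bibitem{rsfda}
M.~A. Razaq, P.~\c{S}ekercio\u{g}lu, A.~Fontan, D.~V. Dimarogonas, and C.~Altafini, ``Topology identification of directed signed networks via repelling Laplacians,'' arXiv:2611.06327, 2026.

\bibitem{ca}
K.~Chen and A.~Astolfi, ``Adaptive control for systems with time-varying parameters,'' \emph{IEEE Trans. Autom. Control}, vol.~66, no.~5, pp.~1986--2001, 2021.

\bibitem{tp}
A.~Teel and L.~Praly, ``Tools for semiglobal stabilization by partial state and output feedback,'' \emph{SIAM J. Control Optim.}, vol.~33, no.~5, pp.~1443--1488, 1995.

\bibitem{cl}
A.~Chaillet and A.~Lor\'ia, ``Uniform semiglobal practical asymptotic stability for non-autonomous cascaded systems and applications,'' \emph{Automatica}, vol.~44, no.~2, pp.~337--347, 2008.

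\end{thebibliography}

\end{document}
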